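# Local superlinear convergence of the smoothing method for the management equilibrium model is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask for which data the smoothing Levenberg–Marquardt method for the management equilibrium model converges R-superlinearly from every starting point near a given solution. We prove that no algorithm can answer this question for real algebraic data. This remains true for models of one fixed size with two free variables, in which all generalized Jacobians have full row rank and local convergence is guaranteed. We also give a model with one complementarity pair on which the rate is exactly linear for an open set of starting points.

**Keywords**—Management equilibrium model; Fischer–Burmeister function; Levenberg–Marquardt method; rate of convergence; undecidability

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the management equilibrium model asks for $(x,y,z)$ with

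$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad Mx-Ny=Qz+q.\tag{1}$$

Zhang [1] applies a Levenberg–Marquardt (L-M) method to a smoothed Fischer–Burmeister reformulation [2] of (1), and asserts local quadratic convergence without any nondegeneracy assumption. The argument uses one semismoothness constant for all nearby solutions. Such a constant need not exist near a degenerate solution, and Example 3.1 below shows that the assertion is false. This raises a question: *can one tell from the data whether the method is locally fast?*

Many sufficient conditions are known for methods of this type. An error bound suffices for smooth equations [3], and nonsingular generalized Jacobians suffice for square semismooth equations [4]. Degenerate nonisolated solutions are treated in [5] under a uniform approximation condition, in [6] with modified Fischer–Burmeister subproblems, and in [7] under uniform semismoothness. We show that the exact condition for the method of [1] is undecidable, already in a fixed dimension with real algebraic data. Hence no first-order formula in the data with algebraic coefficients expresses it.

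Earlier hardness results concern the behaviour of a given trajectory, for Newton's method [8] and for online gradient descent [9], or the stability of general piecewise affine maps [10]. Here convergence is certain, only its rate is in doubt, and all nearby starting points must be controlled. From [10] we take the use of Hooper's theorem [11] and the coding of stacks by real numbers. Constructing an orbit from sign conditions on the faces of boxes is a standard device in dynamics [12].

Section II rewrites the Jacobian in terms of slopes. Section III estimates the iteration. Section IV builds a model from a Turing machine, and Section V proves the main theorem.

We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the componentwise product and $\mathbf 1$ for the vector of ones. The letter $C$ denotes positive constants depending only on the data and the parameters of the method.

## II. EQUIVALENT CONVERSION OF THE MODEL

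Put $w=x-y$, $u=x+y$ and $z=(s,\zeta)\in R^2$. We use only models whose linear equations are

$$w=bs+Bu,\qquad \zeta=a_0s+a^Tu,\qquad \|B\|_\infty<1.\tag{2}$$

These are instances of (1) with $m=n+1$, $l=2$ and $q=0$. Complementarity means $u=|w|$, and $w=bs+B|w|$ has exactly one solution for each $s$. So the solution set consists of two rays from the origin. We call the rays *nondegenerate* if $u>0$ on them away from the origin.

For $\tau=(x,y,z,t)$, let

$$F(\tau)=\Big(\big(\sqrt{x_i^2+y_i^2+2t^2}-x_i-y_i\big)_{i\le n},\ Mx-Ny-Qz,\ t\Big).$$

This map is positively homogeneous, so $F'(\tau)\tau=F(\tau)$ for $t>0$. With $R_i=\sqrt{2w_i^2+2u_i^2+8t^2}$, its $i$th component has the differential

$$\alpha_i(\kappa_i\,dw_i-du_i)+\beta_i\,dt,\qquad \alpha_i=1-\frac{u_i}{R_i},\quad \kappa_i=\frac{w_i}{R_i-u_i},\quad \beta_i=\frac{4t}{R_i}.\tag{3}$$

We call the index $i$ a *cell* and $\kappa_i$ its *slope*. The slope is a smooth function of $(w_i,u_i,t)\ne0$, homogeneous of degree zero, with values in $[-1,1]$. On $[-1,1]$ define

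$$g(\kappa)=\frac1{\sqrt{2+2\kappa^2}-\kappa},\qquad g_\pm(\kappa)=\pm g(\pm\kappa).$$

**Lemma 2.1**

a) If $t=0$, $w_i\ne0$ and $u_i=\kappa w_i$ with $|\kappa|\le1$, then the slope of cell $i$ is $g_{\operatorname{sgn}w_i}(\kappa)$.

b) The function $g$ increases strictly from $g(-1)=1/3$ to $g(1)=1$, and $g'\le1/2$.

c) We have $g(0)=1/\sqrt2$ and $1/g(-\kappa)-1/g(\kappa)=2\kappa$.

**Proof.** Parts a), c) and the endpoint values follow by substitution. With $S=\kappa/\sqrt{1+\kappa^2}$,
$$g'(\kappa)=\frac{(1-S^2)(1-\sqrt2S)}{2(1-\sqrt2S)+S^2},$$
which lies in $(0,1/2]$ for $-1\le\kappa<1$. □

For $\kappa\in[-1,1]^n$ put
$$W(\kappa)=(I-B\operatorname{diag}\kappa)^{-1}b,\qquad U(\kappa)=\kappa\circ W(\kappa),\qquad Z(\kappa)=a_0+a^TU(\kappa).$$
Let $v(\kappa)$ be the point with $(w,u,s,\zeta,t)=(W,U,1,Z,0)$, and let $P_\kappa$ be the orthogonal projection onto its span. For two such points,

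$$v^T\tilde v=1+Z\tilde Z+\tfrac12(W^T\tilde W+U^T\tilde U).\tag{4}$$

Call a matrix *admissible* if it has the form of $F'$, with arbitrary $\alpha_i\in[1/4,2]$, $|\beta_i|\le2$ and $|\kappa_i|\le1$ in (3). Every Clarke generalized Jacobian of $F$ is admissible.

**Lemma 2.2** An admissible matrix $H$ with slopes $\kappa$ has full row rank, and its kernel is spanned by $v(\kappa)$. For all $\tau$,
$$C^{-1}\|\tau-P_\kappa\tau\|\le\|H\tau\|\le C\|\tau-P_\kappa\tau\|.$$

**Proof.** The equation $H\tau=0$ gives $t=0$, then $u=\kappa\circ w$, and then $\tau=s\,v(\kappa)$. The matrix has one more column than rows. The constant is uniform because the admissible matrices form a compact set. □

## III. ALGORITHM AND ESTIMATION OF THE ITERATES

For $q=0$ and stopping tolerance zero, the method of [1] is the following.

**Algorithm 3.1**

Step 1: Fix $\sigma\in(0,1)$ and $\rho>0$, and take $\tau^0$ with $t^0>0$ and $\|\tau^0\|\le\rho$.

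Step 2: Given $\tau=\tau^k$, put $H=F'(\tau)$ and $\mu=\sigma\|F(\tau)\|^2$. Let $\tau^{k+1}$ be the solution $\tau'$ of

$$\min\ \|H\tau'\|^2+\mu\|\tau'-\tau\|^2\quad\text{s.t.}\quad |t'-t|\le\frac t{1+\mu},\quad\|\tau'\|\le\rho.\tag{5}$$

Repeat Step 2.

Here $H\tau'=F(\tau)+H(\tau'-\tau)$. The first constraint keeps $t^k$ positive. The stopping test $\nabla\|F\|^2=0$ of [1] is never met, since $\tau^T\nabla\|F(\tau)\|^2=2\|F(\tau)\|^2>0$.

**Lemma 3.1** Let $\|\tau\|$ be small, $t>0$ and $\mu=\sigma\|F(\tau)\|^2$. Let $H$ be any admissible matrix, with slopes $\kappa$. The solution of (5) satisfies

$$\|\tau'-P_\kappa\tau\|\le C\mu\|\tau-P_\kappa\tau\|\le C\|\tau\|^3,\qquad \|\tau'\|^2\le\|\tau\|^2-\tfrac12\|\tau-P_\kappa\tau\|^2.\tag{6}$$

**Proof.** First omit the ball constraint. Moving along $v(\kappa)$ changes neither $H\tau'$ nor $t'$, so $P_\kappa\tau'=P_\kappa\tau$. Put $\nu=\tau-P_\kappa\tau$ and $\nu'=\tau'-P_\kappa\tau$. Let $\hat\nu$ have $t$-coordinate $\mu t/(1+\mu)$ and all other coordinates zero. Then $P_\kappa\tau+\hat\nu$ is feasible, $\|\hat\nu\|\le\mu\|\nu\|$ and $\nu^T\hat\nu\ge0$. Optimality gives
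$$(H\nu')^TH(\hat\nu-\nu')+\mu(\nu'-\nu)^T(\hat\nu-\nu')\ge0.$$
Hence $\|H\nu'\|^2\le C\mu\|\nu\|\|\nu'\|$, and Lemma 2.2 yields $\|\nu'\|\le C\mu\|\nu\|$. The last inequality in (6) follows by orthogonality. It also shows that the ball constraint holds. □

**Theorem 3.1** Let the solution rays of (2) be nondegenerate. There is $\eta>0$ such that the following holds for every sequence of Algorithm 3.1 starting near $0$. If $\|F(\tau^k)\|\le\eta\|\tau^k\|$ for some $k$, the sequence converges Q-quadratically to a nonzero solution. Otherwise it converges at least Q-linearly to $0$.

**Proof.** Put $\eta_k=\|F(\tau^k)\|/\|\tau^k\|$. If $\eta_k$ is small, then $\tau^k$ lies in a narrow cone around a solution ray, where $\|F''(\tau)\|\le C/\|\tau\|$. Lemmas 2.2 and 3.1 give
$$\|\tau^{k+1}-\tau^k\|\le C\|F(\tau^k)\|,\qquad \|F'(\tau^k)\tau^{k+1}\|\le C\|F(\tau^k)\|^3.$$
By Taylor's formula, $\eta_{k+1}\le C\eta_k^2$. Since the relative step length is at most $C\eta_k$, the sequence converges to a nonzero solution $\tau^\infty$. The error $\|\tau^k-\tau^\infty\|$ is comparable to $\|F(\tau^k)\|$, so the rate is Q-quadratic.

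If $\eta_k>\eta$ for all $k$, Lemma 2.2 and (6) give Q-linear convergence to $0$. □

**Example 3.1** Take $n=1$ and the equations $x-y=s$, $\zeta=4(x+y)$. Then $v(\kappa)^Tv(\tilde\kappa)=\frac32(1+11\kappa\tilde\kappa)$. The number $\bar\kappa=(\sqrt5-2)^{1/2}$ satisfies $g(-\bar\kappa)=\bar\kappa$ and $11\bar\kappa^2>1$.

Consider the map $\tau\mapsto P_\kappa\tau$, where $\kappa$ is the slope at $\tau$. It exchanges the directions of $v(-\bar\kappa)$ and $-v(\bar\kappa)$. Near this cycle the induced map on directions factors through the scalar $\kappa$, with multiplier $g'(-\bar\kappa)^2\le1/4$. So the cycle is attracting, and by (6) the algorithm perturbs the map on directions only by $O(\|\tau\|^2)$. Thus, for all small starting points with direction near that of $v(-\bar\kappa)$,
$$\frac{\|\tau^{k+1}\|}{\|\tau^k\|}\to\frac{11\bar\kappa^2-1}{11\bar\kappa^2+1}\approx0.44 .$$
The two limiting directions are not solutions, so the distance to the solution set also decreases only linearly. This contradicts [1, Theorem 3.1].

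To describe slow sequences in general, define a *limit orbit* to be a two-sided sequence $(\kappa^k,\chi_k)\in[-1,1]^n\times\{\pm1\}$, $k\in\mathbb Z$, such that

$$\kappa_i^{k+1}=g_\pm(\kappa_i^k)\quad\text{whenever }\pm\chi_kW_i(\kappa^k)>0,\tag{7}$$

$$\chi_k\chi_{k+1}\,v(\kappa^k)^Tv(\kappa^{k+1})\ge0.\tag{8}$$

In particular, $|\kappa_i^{k+1}|<1/3$ implies $W_i(\kappa^k)=0$.

**Theorem 3.2** Let the solution rays be nondegenerate, and suppose that $\chi_0v(\kappa^0)$ is a solution for every limit orbit. Then there is an integer $\ell$ such that each sequence starting near $0$ either converges Q-quadratically or satisfies $\|\tau^{k+\ell}\|\le\|\tau^k\|^2$ for all $k$.

**Proof.** Suppose not. By Theorem 3.1, for each large $j$ there is a segment of a sequence, renumbered $\tau^{-j-1},\dots,\tau^j$, on which $\|F(\tau^k)\|>\eta\|\tau^k\|$, and for which
$$\|\tau^{-j-1}\|\le1/j,\qquad \|\tau^j\|>\|\tau^{-j-1}\|^2.$$
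Let $\kappa^k$ be the slope vector at $\tau^{k-1}$, and let $\chi_k$ be the sign of $v(\kappa^k)^T\tau^{k-1}$. The norms decrease, so (6) gives
$$\|\tau^k-P_{\kappa^k}\tau^{k-1}\|\le (C/j)\|\tau^k\|\qquad(|k|\le j).$$
Pass to a diagonal subsequence as $j\to\infty$. For each $k$, the direction of $\tau^k$ tends to that of $\chi_kv(\kappa^k)$. The limits satisfy (7) by Lemma 2.1 a), and (8) by the definition of $\chi_k$. Hence $\|F(\tau^0)\|/\|\tau^0\|\to0$, a contradiction. □

## IV. CONSTRUCTION OF THE MODEL

A Turing machine is *immortal* if it runs forever from some configuration, where the state and the entire infinite tape may be chosen freely. Otherwise it is *mortal*. Hooper [11] proved that immortality is undecidable. By compactness of the configuration space, the runs of a mortal machine have bounded length.

**Lemma 4.1** There are fixed integers $d$ and $J$ with the following property. From a Turing machine one can compute a rational box $\Pi\subset[-\frac14,\frac14]^d$, rational numbers $\theta_j$ and $\omega_j>0$ for $1\le j\le J$, and rational affine maps $f_0,\dots,f_J$ of $R^d$, such that
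$$D=\{p\in\Pi:\ |p_1-\theta_j|\ge\omega_j\text{ for all }j\},\qquad T(p)=f_0(p)+\sum_{j=1}^J\operatorname{sgn}(p_1-\theta_j)f_j(p)$$
satisfy:

a) If the machine is mortal, the trajectories of $T$ in $D$ have bounded length.

b) If it is immortal, $T$ has a trajectory $(\bar p^k)_{k\ge-1}$ at positive distance from the complement of $D$. Put $A_k=T'(\bar p^{k-1})$. Whenever $\|\psi^k\|\le(3/4)^k$, the recurrence
$$\Delta^k=A_k\Delta^{k-1}+\psi^k\qquad(k\ge1)$$
has a solution with $\|\Delta^k\|\le C(3/4)^k$. It can be chosen linear in $\psi$, and continuous for termwise convergence.

**Proof.** Fix a universal interpreter with finite control and finitely many stacks, each holding an infinite word over a fixed alphabet. It works in rounds.

A round begins with a *reload*, which overwrites the program stack with the table of the given machine followed by blanks. The interpreter then performs one step of that machine. The state and the two halves of the tape are kept, in block code, on other stacks. The interpreter halts if it meets an invalid block or if the machine halts.

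We arrange that each instruction is selected by the control state and the top symbol of the first stack. It pops, pushes onto or reloads that stack, permutes the stacks, or is idle.

Label the symbols $0,3,\dots,\lambda-3$ and put $\pi_i(\xi)=(\xi+i)/\lambda$. The intervals $\pi_i([-1,1])$ are disjoint and lie in $(-1,1)$. Code a word $i_1i_2\dots$ by $\lim_j\pi_{i_1}\cdots\pi_{i_j}(0)$. After every instruction insert a fixed number $R$ of idle steps, where $(5/4)^R\ge\lambda$. Let $L$ be a computable bound for the length of a round.

Label the control states by multiples $o$ of $3$. Represent a configuration by
$$p=(o+\xi_1,\xi_2,\dots,\xi_{d-1},\vartheta),$$
where the $\xi_r$ code the stacks. The timer $\vartheta$ is reset to $0$ at a reload and increases by $1/L$ at every other step.

Let $D$ be the set on which all $|\xi_r|\le1$, $\vartheta\in[-1,2]$, and $p_1\in o+\pi_i([-1,1])$ for a nonhalting pair $(o,i)$. On the piece of $D$ belonging to each such interval, the instruction is a rational affine map. Let $(\theta_j-\omega_j,\theta_j+\omega_j)$ be the gaps between consecutive intervals. Let $f_j$ be half the jump of the affine map across gap $j$, and let $f_0$ be the average of the first and last maps. After rescaling, $D$ and $T$ have the stated form.

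For a), assign to each $\xi\in[-1,1]$ a word that begins with $i_1\dots i_j$ whenever $\xi\in\pi_{i_1}\cdots\pi_{i_j}([-1,1])$. Such a word exists by disjointness, and pushing and popping preserve this relation. So every trajectory in $D$ follows a run of the interpreter. The timer forces a reload within any $3L+2$ steps. Long trajectories therefore give long runs of the machine.

For b), code an infinite run. The codes of infinite words lie in a compact subset of $(-1,1)$, and $\vartheta\in[0,1]$. This gives the positive distance.

If we follow each stack through the permutations, the recurrence splits into scalar recurrences. For the program stack and the timer, the coefficient vanishes at each reload. We solve these forwards from zero, and at most the last $L+1$ forcing terms contribute. For each other stack we use
$$\Delta^k=-\sum_{j>k}(A_j\cdots A_{k+1})^{-1}\psi^j .$$
Because of the idle steps, the inverse products are at most $C(5/4)^{j-k}$. Since $(5/4)(3/4)<1$, the series converges uniformly and gives the stated bound. □

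We now realize $T$ by slopes. The idea is that a cell with $W_i=0$ may take any next slope, so such cells can be written to. The sign of $s$ supplies a clock.

**The registers.** Take three identical registers of cells, and let $\mathcal D$ be the set of all their cells. At time $k$, register $k\bmod3$ is *written*, register $(k-1)\bmod3$ is *fresh*, and the remaining one is *old*. Denote the fresh slopes by $X[\cdot]$ and the old slopes by $Y[\cdot]$.

A register contains the following cells:

- memory cells $m_r^\pm$ and reciprocal cells $h_r^\pm$, for $1\le r\le d$;
- sign cells $(j,r)$, for $1\le j\le J$ and $0\le r\le d$;
- test cells, listed below.

The cells other than test cells are called *work cells*. Let $f_{jr}$ be the $r$th component of $f_j$, and let $f_{j0}(p)=p_1-\theta_j$. Put
$$p_r=X[m_r^+],\qquad \hat p_r=5\big(X[h_r^-]-X[h_r^+]\big),\qquad \hat T_r=f_{0r}(\hat p)+\sqrt2\sum_{j=1}^JY[j,r]f_{jr}(\hat p).$$
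Each cell receives an *input* according to the following table. Its *output* is its slope times its input.

| Cell | Fresh | Old | Written |
|---|---|---|---|
| $m_r^\pm$ | $1$ | $X[h_r^\pm]$ | $X[m_r^\pm]\mp\hat T_r$ |
| $h_r^\pm$ | $1$ | $1$ | $Y[m_r^\pm]X[h_r^\pm]-\frac1{10}$ |
| $(j,r)$ | $p_1-\theta_j$ | $f_{jr}(\hat p)$ | $X[j,r]\,(p_1-\theta_j)$ |
| test | $1$ | $1$ | its test expression |

There is one test cell for each of the following expressions:

- (T1) $0.3\pm X[i]$, for each memory or reciprocal cell $i$;
- (T2) $\omega_j/5\pm X[j,r]\,(p_1-\theta_j)$, for each sign cell;
- (T3) the $2d$ affine functions whose nonnegativity means $\hat p\in\Pi$;
- (T4) $\sqrt2\,Y[j,0]\,(\hat p_1-\theta_j)-\omega_j$, for each $j$;
- (T5) $1-\Lambda$, where $\Lambda=\sum_{i\text{ test}}(1-X[i])$.

Assign level 1 to the entries $1$ in the table, level 2 to the other fresh and old entries, and level 3 to the written entries. Every input is an affine function of outputs of lower level.

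Let $\bar\chi_k=1,1,-1$ for $k\equiv0,1,2\pmod3$, and let $\delta>0$. For each phase $k\bmod 3$ there is therefore a triangular system $W_{\mathcal D}=b_k+B_k(\kappa\circ W)_{\mathcal D}$, with entries $O(\delta)$, whose solution is

$$W_i=\bar\chi_k\,\delta^{\operatorname{level}(i)}\cdot\operatorname{input}(i).\tag{9}$$

**The clock.** By contraction there is a unique 3-periodic sequence with $c_{k+1}=g_{\bar\chi_k}(c_k)$. Its values are algebraic, and $-1<c_0<0<c_1<c_2<1$. Let $b(c)$ and $B(c)$ be the polynomials of degree at most 4 that equal $(b_k,B_k)$ at $c=c_k$ and $(\delta\mathbf 1,0)$ at $c=\pm1$. Their coefficients are $O(\delta)$.

For each $i\in\mathcal D\cup\{0\}$, add four *clock cells* with the equations
$$w_{i,r}=\gamma(s+u_{i,r-1}),\qquad r=1,\dots,4,$$
where $u_{i,0}=u_i$ for $i\in\mathcal D$ and $u_{0,0}=0$. Here $\gamma=1/(4n)$, and $n=5|\mathcal D|+4$ is the total number of cells. If $u_{i,r}=cw_{i,r}$ for all clock cells, induction on $r$ gives

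$$c^rs=\gamma^{-r}(u_{0,r}-u_{0,r-1}),\qquad c^ru_i=\gamma^{-r}(u_{i,r}-u_{0,r}).\tag{10}$$

Let $\Lambda^*$ be the linear form in $(s,u)$ that equals $\Lambda$ in phase 2 when $s=1$ and (9) holds. The remaining equations of the model are

$$w_{\mathcal D}=b(c)s+B(c)u_{\mathcal D},\qquad \zeta=K(c-c_2)^2s+\Lambda^*-s,\tag{11}$$

*with every term $c^rs$ and $c^ru_i$, $r\ge1$, replaced by its right-hand side in* (10). These equations are linear and have the form (2).

Choose a rational $\delta$ so small that $\|b\|_\infty\le\gamma$ and $\|B\|_\infty\le\gamma$. Then $\|W(\kappa)\|_\infty\le2\gamma$ for all $\kappa$. Hence $W_i(\kappa)\ge\gamma/2$ for every clock cell, and (4) gives

$$|v^T\tilde v-1-Z\tilde Z|\le1/4.\tag{12}$$

Call $\kappa$ *synchronized at* $c$ if all its clock slopes equal $c$. In that case $v(\kappa)$ satisfies (11) as written. If $c=c_k$, then (9) holds. If $c=\pm1$, then $W(\kappa)>0$. So the solution rays are spanned by $v(\mathbf 1)$ and $-v(-\mathbf 1)$, and they are nondegenerate.

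The eight intervals $g_\pm g_\pm g_\pm([-1,1])$ are disjoint, and $c_2$ lies in $g_+g_+g_-([-1,1])$. The form $\Lambda^*$ is bounded on the vectors $v(\kappa)$, independently of $K$. Choose an integer $K$ so large that

$$Z(\kappa)\ge100\ \text{ whenever $\kappa$ is synchronized at a point of the other seven intervals.}\tag{13}$$

This applies in particular at $c_0$ and $c_1$.

All these choices are effective. The number $n$ does not depend on the machine, and the data lie in the field $\mathbb K=\mathbb Q(\sqrt2,c_0,c_1,c_2)$.

## V. UNDECIDABILITY OF THE RATE OF CONVERGENCE

**Theorem 5.1** For the model constructed above, and for all $\sigma\in(0,1)$ and $\rho>0$, the following statements hold.

a) All generalized Jacobians of $F$ have full row rank. Every sequence of Algorithm 3.1 starting near $0$ converges to a solution at least linearly.

b) If the machine is mortal, there is an $\ell$ such that every sequence starting near $0$ either converges Q-quadratically or satisfies $\|\tau^{k+\ell}\|\le\|\tau^k\|^2$ for all $k$.

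c) If the machine is immortal, every neighbourhood of $0$ contains a starting point whose sequence satisfies
$$\tau^k\to0,\qquad\|\tau^{k+1}\|\ge0.6\,\|\tau^k\|,\qquad \operatorname{dist}(\tau^k,F^{-1}(0))\ge\|\tau^k\|/C .$$

**Proof.** Part a) follows from Lemma 2.2 and Theorem 3.1. We prove b) in Step 1 and c) in Steps 2–4.

**Step 1: limit orbits for a mortal machine.** Take a limit orbit and write $Z_k=Z(\kappa^k)$. Every clock slope obeys $\kappa_i^{k+1}=g_{\chi_k}(\kappa_i^k)$. These maps are contractions and the past is infinite, so each $\kappa^k$ is synchronized, at a value determined by the earlier signs. By (8) and (12),

$$\chi_k\ne\chi_{k+1}\quad\Longrightarrow\quad Z_kZ_{k+1}<0.\tag{14}$$

Suppose that some $Z_k$ is negative, and shift time so that $Z_2<0$. By (13), $(\chi_{-1},\chi_0,\chi_1)=(-1,1,1)$. By (14), either $Z_{-1}<0$ or $Z_0<0$. The second possibility would force $\chi_{-1}=1$, again by (13). Hence $Z_{-1}<0$.

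Repeating this argument gives $\chi_k=\bar\chi_k$ for all $k\le1$. Thus $\kappa^k$ is synchronized at $c_k$ for $k\le2$. By (9), for $k\le1$ the sign in (7) is the sign of the input in the table.

If a test expression were negative at a time $k\le1$, the next slope of that cell would be at most $-1/3$. Then $\Lambda\ge4/3$ at time $k+1$. By (T5), this inequality persists up to time 2, contradicting $Z_2=\Lambda-1<0$. So all tests are nonnegative for $k\le1$.

By (T1), the fresh memory and reciprocal slopes have modulus less than $1/3$. Their written inputs one step earlier must therefore vanish. For all sufficiently negative $k$, this gives
$$X^k[m_r^\pm]=\pm p_r^k,\qquad p^k=\hat T^k,\qquad X^k[h_r^\pm]=\frac1{10\,Y^k[m_r^\pm]}=\frac1{10\,g(\pm p_r^{k-1})}.$$
Lemma 2.1 c) shows that $\hat p^k=p^{k-1}$.

Now (T3) gives $p^k\in\Pi$, and (T4) gives $|p_1^k-\theta_j|\ge\omega_j/\sqrt2$. Hence (T2) gives $|X^k[j,r]|\le\sqrt2/5<1/3$. The written inputs of the sign cells therefore vanish too. For all sufficiently negative $k$, we obtain
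$$X^k[j,r]=0,\qquad Y^k[j,r]=\operatorname{sgn}(p_1^{k-1}-\theta_j)/\sqrt2 .$$
Then (T4) gives $p^{k-1}\in D$, and $p^k=\hat T^k=T(p^{k-1})$. This contradicts Lemma 4.1 a).

So $Z_k\ge0$ for all $k$, and $\chi_k$ is a constant $\chi$ by (14). The clock slopes then equal $\chi$, so $W(\kappa^k)>0$ for all $k$. By (7), $\kappa^k=\chi\mathbf 1$. Thus $\chi v(\kappa^0)$ is a solution, and Theorem 3.2 proves b).

**Step 2: prescribed slopes for an immortal machine.** Let $E(X,Y)$ be the vector of written inputs of the work cells. Define $G(X)$ by applying $g$ to the memory and reciprocal slopes, and $g_{\operatorname{sgn}(p_1-\theta_j)}$ to $X[j,r]$. Using the trajectory of Lemma 4.1 b), put
$$\bar X^k[m_r^\pm]=\pm\bar p_r^k,\qquad \bar X^k[h_r^\pm]=\frac1{10\,g(\pm\bar p_r^{k-1})},\qquad \bar X^k[j,r]=0\qquad(k\ge0).$$
These numbers have modulus at most $1/4$, and $E(\bar X^k,G(\bar X^{k-1}))=0$. If the test slopes equal 1, all test expressions at these values are positive, uniformly in $k$.

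Let $\varepsilon>0$ be small and put $\varepsilon_k=\varepsilon(3/4)^k$. Let $\mathcal E$ be the set of sequences $e=(e^k)_{k\ge1}$, with components indexed by the work cells, such that $|e_i^k|\le\varepsilon_k$. It is compact in the product topology. From now on, the constants in $O(\cdot)$ are independent of $\varepsilon$, $k$ and $e$.

Linearize the equations $E(X^k,G(X^{k-1}))=e^k$ at $\bar X$, and set $e^0=0$. The linear equations can be solved as follows.

- The sign rows determine the increments of the sign slopes from $e^k$.
- The sums of paired memory rows determine the increments of $X^k[m_r^-]$ from $\Delta p^k$ and $e^k$.
- The reciprocal rows determine the reciprocal increments from $e^k$ and the memory increments at time $k-1$.

All divisors here are bounded away from zero. At $k=0$ we use the first two rules and leave the reciprocal slopes unchanged.

The remaining rows read $\Delta p^k=A_k\Delta p^{k-1}+\psi^k$, where $\psi^k=O(\varepsilon_k)$ is linear in $(e^{k-1},e^k)$. Lemma 4.1 b) now gives continuous functions $X^k(e)$ on $\mathcal E$ with

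$$X^k(e)=\bar X^k+O(\varepsilon_k),\qquad E\big(X^k(e),G(X^{k-1}(e))\big)=e^k+O(\varepsilon_k^2).\tag{15}$$

**Step 3: an auxiliary sequence.** Fix $e\in\mathcal E$. Let $\kappa^1$ have clock slopes $c_1$ and test slopes 1. Let its fresh, old and written work slopes be $X^1(e)$, $G(X^0(e))$ and $0$, respectively. Let $\tau^1$ be $\varepsilon v(\kappa^1)$, with its $t$-coordinate replaced by any fixed $t^1\in(0,\varepsilon^3]$.

Given $\tau^k$, form $F'(\tau^k)$ and replace the slopes of the written work cells by $X^{k+1}(e)$. Let $\kappa^{k+1}$ be the slope vector of this admissible matrix, and let $\tau^{k+1}$ solve (5) for it. Since $t^k>0$, each $\tau^k$ is continuous in $e$.

We claim that there are constants $C_1,C_2,C_3$ such that, for small $\varepsilon$ and all $k\ge1$:

1. $\|\tau^k\|^2\le C_1\varepsilon\varepsilon_k$.
2. The unit vectors in the directions of $\tau^k$ and $\bar\chi_kv(\kappa^k)$ differ by at most $C_2\varepsilon\varepsilon_k$.
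3. The clock, test and old work slopes in $\kappa^k$ are within $C_3\varepsilon\varepsilon_k$ of $c_k$, $1$ and $G(X^{k-1}(e))$, respectively.

The constants will be chosen in this order, and $\varepsilon$ last. The claims hold for $k=1$. Assume that they hold up to time $k$.

By claim 3 and Lipschitz continuity of $W$, formula (9) holds up to an error $O(\varepsilon\varepsilon_k)$. Thus, for the clock, test and fresh work cells, $W_i(\kappa^k)$ is bounded away from zero and has the same sign as at the reference values. By claim 2 and Lemma 2.1 a), their next slopes are $g_\pm(\kappa_i^k)$ up to an error $CC_2\varepsilon\varepsilon_k$, with $C$ independent of $C_3$. The errors in claim 3 at time $k+1$ are therefore at most
$$(C_3/2+CC_2)\,\varepsilon\varepsilon_k.$$
This is at most $C_3\varepsilon\varepsilon_{k+1}$ if $C_3\ge4CC_2$. So claim 3 holds at time $k+1$.

For $j\le k+1$, it follows that $Z(\kappa^j)=-1+O(\varepsilon)$ in phase 2. By (13), $Z(\kappa^j)\ge99$ in the other phases. By (12), the cosine of the angle between $v(\kappa^k)$ and $v(\kappa^{k+1})$ exceeds $0.99$ when $k\equiv0$, and lies in $[-0.71,-0.65]$ otherwise. Its sign is $\bar\chi_k\bar\chi_{k+1}$. Hence (6) gives

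$$0.6\le\frac{\|\tau^{k+1}\|}{\|\tau^k\|}\le\begin{cases}1,&k\equiv0,\\ 3/4,&k\equiv1,2.\end{cases}\tag{16}$$

Therefore $\|\tau^{k+1}\|^2\le(3/4)^k\|\tau^1\|^2$. This is claim 1, with $C_1$ depending only on $\max\|v\|$. By (6), the error in the direction of $\tau^{k+1}$ is $O(\|\tau^k\|^2)$. This is claim 2, with $C_2$ depending only on $C_1$, the data and $\sigma$. The induction is complete.

**Step 4: removing the modification.** For a work cell $i$ written at time $k$, let $\Phi_i^k(e)$ be its true slope at $\tau^k$ minus its prescribed slope in $X^{k+1}(e)$. This function is continuous on $\mathcal E$.

By (9), (15) and claims 2 and 3, the coordinates $(w_i,u_i,t)$ of $\tau^k$ are a positive multiple of
$$(e_i^k,\ \kappa_i^ke_i^k,\ 0)+O(\varepsilon\varepsilon_k).$$
On the face $e_i^k=\pm\varepsilon_k$, the true slope is thus $g_\pm(\kappa_i^k)+O(\varepsilon)$. The prescribed slope has modulus at most $1/4+O(\varepsilon)$, whereas $\pm g_\pm\ge1/3$. Consequently $\pm\Phi_i^k>0$ on that face.

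The Poincaré–Miranda theorem [13] states that a continuous map on a finite-dimensional box has a zero if each component has opposite signs on the corresponding pair of faces. Apply it to $e^1,\dots,e^j$, with all later terms zero. This gives a common zero of $\Phi^1,\dots,\Phi^j$. By compactness of $\mathcal E$, all the $\Phi^k$ have a common zero.

For this $e$, every modified matrix equals $F'(\tau^k)$. So the auxiliary sequence is a sequence of Algorithm 3.1. It starts within $O(\varepsilon)$ of the origin, and (16) gives the first two assertions of c).

For the last assertion, consider a clock cell. It has $|w_i|\ge\|\tau^k\|/C$, and $|u_i/w_i|$ is close to $|c_k|<1$. Every solution has $u_i=|w_i|$, which gives the lower bound on the distance. □

Call the method *locally superlinear* at a solution if every sequence starting near that solution converges to a solution $\tau^\infty$ with $\|\tau^k-\tau^\infty\|^{1/k}\to0$.

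**Corollary 5.1** There is a fixed $n$ such that, for models (2) of that size with data in $\mathbb K$, it is undecidable whether Algorithm 3.1 is locally superlinear at $0$. The set of data of this size for which it is locally superlinear is not defined by any first-order formula over the ordered field of reals with algebraic coefficients.

**Proof.** By Theorem 5.1, the property holds for the constructed model exactly when the machine is mortal. Hooper's theorem gives the first assertion. The truth of a first-order formula at algebraic data is decidable [14], which gives the second. □

NOTE: The same conclusions hold for the unsmoothed L-M method with $\mu=\sigma\|F\|^2$, when arbitrary Clarke Jacobians are allowed and finite termination counts as quadratic convergence. The proofs of a) and b) apply with $t=0$.

For c), fix $\varepsilon$ and let $t^1\to0$. The estimates above are uniform in $t^1$, and $t^k\le2^kt^1$. Pass to a diagonal subsequence of the iterates and matrices. Limits of the smoothed gradients in $(x_i,y_i)$ are Clarke gradients of the Fischer–Burmeister function. The limit is therefore an unsmoothed L-M sequence that satisfies c).

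## VI. CONCLUSIONS

For the models constructed here, Algorithm 3.1 always converges locally. Either all nearby sequences converge quadratically in one or several steps, or some converge only linearly, and no algorithm can tell which. Hence every algorithmically checkable sufficient condition for local superlinear convergence of this method misses some models that have the property.

Three questions remain open. Our data are algebraic, and we have not treated rational data. The slow starting points in Theorem 5.1, unlike those in Example 3.1, are not shown to have positive measure. Finally, we have not determined whether one-step quadratic convergence of every nearby sequence is decidable.

## REFERENCES

[1] ZHANG J. A quadratic convergence method for the management equilibrium model.

[2] FISCHER A. A special Newton-type optimization method[J]. Optimization, 1992, 24: 269-284.

[3] YAMASHITA N, FUKUSHIMA M. On the rate of convergence of the Levenberg-Marquardt method[J]. Computing [Suppl], 2001, 15: 239-249.

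[4] QI L, SUN J. A nonsmooth version of Newton's method[J]. Math. Programming, 1993, 58: 353-367.

[5] FACCHINEI F, FISCHER A, HERRICH M. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions[J]. Math. Programming, 2014, 146: 1-36.

[6] BEHLING R, FISCHER A, SCHÖNEFELD K, STRASDAT N. A special complementarity function revisited[J]. Optimization, 2019, 68: 65-79.

[7] CHARISOPOULOS V, DAVIS D. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[8] BLUM L, CUCKER F, SHUB M, SMALE S. Complexity and Real Computation[M]. New York: Springer, 1998.

[9] CHATZIAFRATIS V, ROUGHGARDEN T, WANG J R. On the computational power of online gradient descent. arXiv:1807.01280, 2018.

[10] BLONDEL V D, BOURNEZ O, KOIRAN P, PAPADIMITRIOU C H, TSITSIKLIS J N. Deciding stability and mortality of piecewise affine dynamical systems[J]. Theoret. Comput. Sci., 2001, 255: 687-696.

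[11] HOOPER P K. The undecidability of the Turing machine immortality problem[J]. J. Symbolic Logic, 1966, 31: 219-234.

[12] ZGLICZYŃSKI P, GIDEA M. Covering relations for multidimensional dynamical systems[J]. J. Differential Equations, 2004, 202: 32-58.

[13] MIRANDA C. Un'osservazione su un teorema di Brouwer[J]. Boll. Un. Mat. Ital. (2), 1940, 3: 5-7.

[14] TARSKI A. A Decision Method for Elementary Algebra and Geometry[M]. Berkeley: University of California Press, 1951.
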